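\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cM}{\boldsymbol{\mathcal M}}
\newcommand{\cA}{\boldsymbol{\mathcal A}}
\newcommand{\cC}{\boldsymbol{\mathcal C}}
\newcommand{\LT}{\mathcal L_\infty^{[0,T]}}

\title{\LARGE \bf A Short Proof of the $\mathcal L_\infty$ Gain Bound for Robust Control Contraction Metrics on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of a theorem of Lo, Qian and Liu, which states that two matrix inequalities on a robust control contraction metric (RCCM) imply a universal $\mathcal L_\infty$ gain bound. The setting is theirs: a continuously differentiable closed-loop system on a Lie group, embedded as a closed submanifold with a bounded frame, a uniformly positive definite metric, and initial states that can be joined by a path. One arbitrary path is carried by the closed-loop flow, and one scalar estimate shows both that the path cannot escape and that the output deviation is bounded. No geodesic is used, no energy is differentiated, and forward completeness is proved rather than assumed. The argument also applies when the inequalities hold only in a tube, provided that the initial error and the disturbance deviation are small enough. An attitude controller serves as a case study.
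\end{abstract}

\section{INTRODUCTION}

Contraction analysis deduces the convergence of trajectories towards each other from the linearized dynamics \cite{Lohmiller1998}. Control contraction metrics turn this principle into a design method \cite{Manchester2017}, and robust control contraction metrics (RCCMs) add bounds on the effect of disturbances \cite{Manchester2018}. For Euclidean systems, Zhao et al.\ \cite{Zhao2022} showed that two linear matrix inequalities (LMIs) certify a universal $\mathcal L_\infty$ gain, a result later used to train neural controllers \cite{Sharma2023}. Using the intrinsic coordinates of \cite{Wu2024}, Lo, Qian and Liu extended the certificate to Lie groups \cite[Proposition 1]{Lo2026}. That theorem is the subject of this paper.

The proofs in \cite{Zhao2022,Lo2026}, which are the only proofs of this bound known to us, track the minimal energy between the actual and nominal states. At every instant they select a minimizing geodesic and propagate it over a short interval. They then differentiate its energy, apply the comparison lemma, shrink the interval to zero, and integrate the resulting inequality a second time. This requires minimizing geodesics to exist. It also requires care at the cut locus, where the minimal energy need not be differentiable; \cite{Zhao2022} adds an assumption for this purpose and notes that Dini derivatives could replace it.

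An older technique propagates a single path for all time \cite{Lohmiller1998,Aghannan2003}, and we borrow two ideas from that literature. The first is to estimate each tangent vector of an arbitrary path separately \cite{Forni2014}. The second is to interpolate the inputs along the path, as was done for incremental input-to-state stability in $\mathbb R^n$ with a complete metric \cite{Zamani2013}. Related arguments appear in \cite{Fromion2005,Verhoek2023} and, for Lie groups without disturbances, in \cite{Wu2024}. A recent predictive control scheme also has guarantees that do not need minimizing geodesics \cite{Tube2026}. The price of propagating a single path is that every intermediate trajectory must exist over the whole horizon. This is a hypothesis in \cite{Forni2014,Simpson2014}, but not in \cite{Lo2026}. We observe that it comes almost for free: the estimate that bounds the output also ties the first trajectory that could escape to the nominal one. Our contributions are the following:

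\begin{enumerate}
\item We prove \cite[Proposition 1]{Lo2026}, with no additional hypothesis and no loss in the constants, from one scalar estimate used twice. The only results quoted are textbook facts on differential equations.
\item We show that the same proof works when the LMIs hold only in a tube around the nominal trajectory, under explicit bounds on the initial error and the disturbance deviation. An example on $SO(3)$ is worked out.
\end{enumerate}

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm, and $\|\bs w\|_{\LT}=\sup_{0\le t\le T}\|\bs w(t)\|$. The symbol $\preceq$ is the semidefinite order, $\bs I_n$ is the identity matrix, and $\langle\bs A\rangle=\bs A+\bs A^\top$. The tangent space of $\mathcal X$ at $\bs x$ is $T_{\bs x}\mathcal X$. For $\bs a,\bs b\in\mathbb R^3$, we set $\bs a^\wedge\bs b=\bs a\times\bs b$, and $\vee$ is the inverse of $\wedge$.

\section{Problem statement and Preliminaries}

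We study the system
\begin{equation}\label{eqn: sys}
\begin{aligned}
\dot{\bs x}&=\bs f(\bs x)+\bs B(\bs x)\bs u+\bs B_w(\bs x)\bs w,\\
\bs z&=\bs g(\bs x,\bs u),
\end{aligned}
\end{equation}
where $\bs u\in\mathbb R^m$ is the control, $\bs w\in\mathbb R^p$ the disturbance and $\bs z\in\mathbb R^l$ the output. The state lies in a $q$-dimensional embedded submanifold $\mathcal X=\{\bs x\in\mathbb R^n\mid\bs h(\bs x)=\bs 0\}$ with $\bs h$ smooth. In particular, $\mathcal X$ is closed in $\mathbb R^n$. In \cite{Lo2026}, $\mathcal X$ is a Lie group, but only the following part of the standing assumption of that paper is needed.

\begin{assumption}\label{assum: frame}
The field $\bs f$ and the columns of $\bs B$ and $\bs B_w$ are tangent to $\mathcal X$. There is a smooth $\bs S(\bs x)\in\mathbb R^{n\times q}$ whose columns form a basis of $T_{\bs x}\mathcal X$, and $\bs S^\top\bs S\preceq\sigma\bs I_q$ on $\mathcal X$ for a constant $\sigma$.
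\end{assumption}

A nominal solution $(\bs x^*,\bs u^*,\bs w^*,\bs z^*)$ of \eqref{eqn: sys}, defined for $t\ge0$, is tracked with the controller
\begin{equation}\label{eqn: ctrl}
\bs u=\bs k(\bs x,\bs x^*)+\bs u^*,\qquad \bs k(\bs x,\bs x)=\bs 0.
\end{equation}
The maps $\bs f,\bs B,\bs B_w,\bs g,\bs k$ are $C^1$. The signals $\bs u^*,\bs w^*,\bs w$ are measurable and locally bounded, and differential equations hold for almost every $t$.

The bound in \cite{Lo2026} is expressed through paths between $\bs x^*(0)$ and $\bs x(0)$. As is implicit there, these two states are always taken in the same connected component of $\mathcal X$.\footnote{This cannot be avoided. On $\{\pm1\}\times\mathbb R$, take $\dot x_1=0$, $\dot x_2=-x_2+u+x_1w$, $z=x_2$ and $k=0$. The LMIs \eqref{eqn: R1} and \eqref{eqn: R2} hold with $\mathcal M=2\lambda=\mu=\alpha=1$. If $w=w^*$ is constant, the initial states $(\pm1,0)$ give $|z-z^*|=2|w|(1-e^{-t})$, which no function of the initial states bounds.}

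\begin{definition}[\cite{Zhao2022,Lo2026}]\label{defn: gain}
The closed loop \eqref{eqn: sys}, \eqref{eqn: ctrl} has a universal $\mathcal L_\infty$ gain bound of $\alpha$ if there is a function $\beta\ge0$, vanishing on the diagonal, such that
\begin{equation*}
\|\bs z-\bs z^*\|^2_{\LT}\le\alpha^2\|\bs w-\bs w^*\|^2_{\LT}+\beta(\bs x(0),\bs x^*(0))
\end{equation*}
for all nominal solutions, initial states, bounded $\bs w$ and $T>0$.
\end{definition}

\subsection{Preliminaries}

Let $\bs A$ be the Jacobian in $\bs x$ of $\bs f+\bs B\bs u+\bs B_w\bs w$ at fixed $\bs u,\bs w$. Let $\bs C=\partial\bs g/\partial\bs x$, $\bs D=\partial\bs g/\partial\bs u$ and $\bs K=\partial\bs k/\partial\bs x$. The matrix $\bs P_S=\bs S(\bs S^\top\bs S)^{-1}$ satisfies $\bs P_S^\top\bs S=\bs I_q$, so every tangent vector $\delta\bs x$ equals $\bs S\bs v$ with $\bs v=\bs P_S^\top\delta\bs x$. Following \cite{Wu2024,Lo2026}, set $\bs E=\bs P_S^\top\bs B$, $\bs E_w=\bs P_S^\top\bs B_w$ and
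\begin{equation*}
\cA=(\dot{\bs P}_S^\top+\bs P_S^\top\bs A+\bs E\bs K)\bs S,\qquad \cC=(\bs C+\bs D\bs K)\bs S.
\end{equation*}
Here $\bs u$ is given by \eqref{eqn: ctrl}, and a dot over a function of $\bs x$ denotes its derivative along the closed-loop vector field.

A metric is a symmetric $C^1$ function $\cM:\mathcal X\to\mathbb R^{q\times q}$ with $\cM\succeq\underline{\mathfrak m}\bs I_q$ for a constant $\underline{\mathfrak m}>0$. No upper bound is needed. A $C^1$ path $\bs c:[0,1]\to\mathcal X$ with $\bs c'=\bs S\bs v$ has energy $\mathcal E(\bs c)=\int_0^1\bs v^\top\cM\bs v\,ds$. The infimum of the energy over paths joining $\bs a$ and $\bs b$ is denoted by $\mathcal E(\bs a,\bs b)$.

Given such a path and $\bs d=\bs w-\bs w^*$, consider for each $s\in[0,1]$ the problem
\begin{equation}\label{eqn: family}
\begin{aligned}
\dot{\bs y}={}&\bs f(\bs y)+\bs B(\bs y)\big(\bs k(\bs y,\bs x^*)+\bs u^*\big)\\
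&+\bs B_w(\bs y)(\bs w^*+s\bs d),\qquad \bs y(0,s)=\bs c(s).
\end{aligned}
\end{equation}
It has a unique maximal solution $\bs y(\cdot,s):[0,\tau(s))\to\mathcal X$, where $0<\tau(s)\le\infty$. We use two standard facts, which hold for every $C^1$ system and involve no stability property \cite[Sec.~2.8 and App.~C]{Sontag1998}.
\begin{itemize}
\item[(F1)] The function $\tau$ is lower semicontinuous. If $\tau(s)<\infty$, then $\bs y(\cdot,s)$ leaves every compact subset of $\mathcal X$, and is therefore unbounded since $\mathcal X$ is closed.
\item[(F2)] For $t<\tau(s)$, both $\bs y$ and $\bs y_s=\partial\bs y/\partial s$ exist and are continuous in $(t,s)$. Moreover, $\bs y_s$ is locally absolutely continuous in $t$, and $\dot{\bs y}_s=(\bs A+\bs B\bs K)\bs y_s+\bs B_w\bs d$.
\end{itemize}

\section{A Short Proof of the $\mathcal L_\infty$ Gain Bound}

We first prove the theorem of \cite{Lo2026}, and then localize its hypotheses.

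\subsection{RCCMs on the whole state space}

\begin{proposition}\label{prop: gain}
Let Assumption \ref{assum: frame} hold. Suppose that a metric $\cM$, a controller \eqref{eqn: ctrl} and constants $\alpha,\lambda,\mu>0$ satisfy
\begin{equation}\label{eqn: R1}
\bs R_1=\begin{bmatrix}
\dot{\cM}+\langle\cM\cA\rangle+2\lambda\cM&\cM\bs E_w\\
\bs E_w^\top\cM&-\mu\bs I_p
\end{bmatrix}\preceq\bs 0,
\end{equation}
\begin{equation}\label{eqn: R2}
\bs R_2=\begin{bmatrix}
2\lambda\cM-\alpha^{-1}\cC^\top\cC&\bs 0\\
\bs 0&(\alpha-\mu)\bs I_p
\end{bmatrix}\succeq\bs 0
\end{equation}
for all $\bs x$ and $\bs w$, at the nominal values $(\bs x^*(t),\bs u^*(t))$. Then every closed-loop solution starting in the component of $\bs x^*(0)$ exists for all $t\ge0$. For $0\le t\le T$ and $\overline w=\|\bs w-\bs w^*\|_{\LT}$,
\begin{equation}\label{eqn: bound}
\begin{aligned}
\|\bs z(t)-\bs z^*(t)\|^2\le{}&2\alpha\lambda e^{-2\lambda t}\mathcal E(\bs x(0),\bs x^*(0))\\
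&+\alpha\mu(1-e^{-2\lambda t})\overline w^2.
\end{aligned}
\end{equation}
Since \eqref{eqn: R2} gives $\mu\le\alpha$, the closed loop has a universal $\mathcal L_\infty$ gain bound of $\alpha$, with $\beta=2\alpha\lambda\mathcal E$.
\end{proposition}

\begin{proof}
Fix $T$. Take any path $\bs c$ from $\bs x^*(0)$ to $\bs x(0)$, and let $\bs y$ solve \eqref{eqn: family}. By uniqueness, $\bs y(\cdot,0)=\bs x^*$ and $\bs y(\cdot,1)=\bs x$. By (F1), $\tau$ attains its minimum $\tau_0\in(0,\infty]$ at some $s_0\in[0,1]$.

For $t\in[0,T]$ with $t<\tau_0$, let $\bs v=\bs P_S^\top\bs y_s$ and $V=\bs v^\top\cM\bs v$. Then $\bs y_s=\bs S\bs v$, so (F2) and the product rule give $\dot{\bs v}=\cA\bs v+\bs E_w\bs d$. Hence
\begin{equation*}
\dot V+2\lambda V-\mu\|\bs d\|^2=\begin{bmatrix}\bs v\\ \bs d\end{bmatrix}^{\!\top}\bs R_1\begin{bmatrix}\bs v\\ \bs d\end{bmatrix}\le0.
\end{equation*}
Thus $e^{2\lambda t}\big(V-\frac{\mu}{2\lambda}\overline w^2\big)$ is nonincreasing in $t$ for each $s$, and
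\begin{equation}\label{eqn: key}
\int_0^1\!V\,ds\le\rho(t):=e^{-2\lambda t}\mathcal E(\bs c)+(1-e^{-2\lambda t})\frac{\mu\overline w^2}{2\lambda}.
\end{equation}

We apply \eqref{eqn: key} first to the state. Since $\|\bs y_s\|^2\le\sigma V/\underline{\mathfrak m}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn: state}
\|\bs y(t,s_0)-\bs x^*(t)\|^2\le\int_0^1\|\bs y_s\|^2ds\le\frac{\sigma}{\underline{\mathfrak m}}\rho(t).
\end{equation}
If $\tau_0\le T$, then $\bs y(\cdot,s_0)$ is bounded on $[0,\tau_0)$, contrary to (F1). So $\tau_0>T$. As $T$ is arbitrary, $\bs x$ exists for all time.

We apply \eqref{eqn: key} next to the output. The path $s\mapsto\bs g(\bs y,\bs k(\bs y,\bs x^*)+\bs u^*)$ joins $\bs z^*(t)$ to $\bs z(t)$ with velocity $\cC\bs v$, and $\|\cC\bs v\|^2\le2\alpha\lambda V$ by \eqref{eqn: R2}. In the same way,
\begin{equation}\label{eqn: output}
\|\bs z(t)-\bs z^*(t)\|^2\le\int_0^1\|\cC\bs v\|^2ds\le2\alpha\lambda\rho(t).
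\end{equation}
Taking the infimum over $\bs c$ gives \eqref{eqn: bound}.
\end{proof}

\textit{Remark 1:} The infimum over paths is taken once, in the last line, and it need not be attained. This removes the geodesics, the short-time restarts, the differentiation under the integral sign, the limit of vanishing intervals and the second time integration used in \cite{Zhao2022,Lo2026}. The cut locus plays no role. Those proofs also rely on (F2), so the only added step is \eqref{eqn: state}.

\textit{Remark 2:} The tube estimates of \cite[Corollary 2]{Lo2026} follow as well. By \eqref{eqn: bound}, $\limsup_{t\to\infty}\|\bs z-\bs z^*\|\le\alpha\sup_{t\ge0}\|\bs w-\bs w^*\|$. Suppose instead that the output lies in a Riemannian manifold $\mathcal Z$, and replace the upper block of \eqref{eqn: R2} by $|\cC\bs v|_{\mathcal Z}^2\le2\alpha\lambda\bs v^\top\cM\bs v$ for all $\bs v$. The squared length of a path on $[0,1]$ is at most its energy. Hence \eqref{eqn: output} and \eqref{eqn: bound} hold with the Riemannian distance in place of $\|\bs z-\bs z^*\|$.

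\subsection{RCCMs on a tube}

In practice the LMIs are enforced only on part of the state space. Regional conditions go back to \cite{Lohmiller1998}, and were developed for tubes in Euclidean space in \cite{Sasfi2023}. In the proof above, it suffices to replace the first trajectory to escape by the first to leave the tube.

\begin{corollary}\label{cor: tube}
Let Assumption \ref{assum: frame} hold, and let $\cM$ be a metric and $\alpha,\lambda,\mu>0$. Fix $T$, let $\overline w=\|\bs w-\bs w^*\|_{\LT}$, and let
\begin{equation*}
r>\max\Big\{\mathcal E(\bs x(0),\bs x^*(0)),\ \frac{\mu\overline w^2}{2\lambda}\Big\}.
\end{equation*}
Suppose that, for each $t\in[0,T]$, \eqref{eqn: R1} and \eqref{eqn: R2} hold at all states $\bs a$ with $\mathcal E(\bs a,\bs x^*(t))<r$ and all disturbances on the segment from $\bs w^*(t)$ to $\bs w(t)$. Then $\bs x$ exists and \eqref{eqn: bound} holds on $[0,T]$.
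\end{corollary}

\begin{proof}
Use only paths with $\mathcal E(\bs c)<r$, so that $\max_{[0,T]}\rho<r$. Put $\phi(t,s)=\mathcal E(\bs y(t,s),\bs x^*(t))$. This function is continuous, because $\mathcal E$ is the squared Riemannian distance. Restricting the path $\bs y(t,\cdot)$ to $[0,s]$ and rescaling shows that
\begin{equation}\label{eqn: subpath}
\phi(t,s)\le\int_0^1V(t,s')\,ds'
\end{equation}
whenever the whole path exists. In particular, $\phi(0,s)<r$.

Let $\hat\tau(s)$ be the supremum of the times $t<\tau(s)$ such that $\phi(\cdot,s)<r$ on $[0,t]$. By (F1) and the continuity of $\phi$, the function $\hat\tau$ is positive and lower semicontinuous. Let it attain its minimum $\tau_0$ at $s_0$. For $t\in[0,T]$ with $t<\tau_0$, the LMIs apply along the whole path, so \eqref{eqn: key} and \eqref{eqn: state} hold.

Suppose that $\tau_0\le T$. Then \eqref{eqn: state} and (F1) give $\tau(s_0)>\tau_0$. By \eqref{eqn: key}, \eqref{eqn: subpath} and continuity, $\phi(\tau_0,s_0)\le\rho(\tau_0)<r$. Hence $\hat\tau(s_0)>\tau_0$, a contradiction. So $\tau_0>T$, and \eqref{eqn: output} gives \eqref{eqn: bound} as before.
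\end{proof}

Remark 2 on outputs in a manifold applies here without change.

\section{Case Study: An Attitude Example}

Consider the rotational kinematics $\dot{\bs R}=\bs R(\bs u+\bs w)^\wedge$ on $SO(3)\subset\mathbb R^9$, with the frame $\bs S\bs v=\bs R\bs v^\wedge$. Then $\bs S^\top\bs S=2\bs I_3$, and Assumption \ref{assum: frame} holds. Let $\bs Q=\bs R^{*\top}\bs R$ have rotation angle $\theta\in[0,\pi]$. We choose $\cM=\bs I_3$, for which $\mathcal E(\bs R,\bs R^*)=\theta^2$, and the feedback $\bs k=-(\bs Q-\bs Q^\top)^\vee$, a multiple of the attitude error of \cite{Lee2010}. The output is $\bs R$, measured in the same metric.

A variation $\delta\bs R=\bs R\bs v^\wedge$ satisfies $\dot{\bs v}=-(\bs u+\bs w)^\wedge\bs v+\delta\bs u+\delta\bs w$, where
\begin{equation*}
\delta\bs u=-(\bs Q\bs v^\wedge+\bs v^\wedge\bs Q^\top)^\vee=\big(\bs Q^\top-\operatorname{Tr}(\bs Q)\bs I_3\big)\bs v.
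\end{equation*}
Thus $\bs E_w=\bs I_3$. Since $\operatorname{Tr}(\bs Q)=1+2\cos\theta$, we get
\begin{equation*}
\langle\cA\rangle=\langle\bs Q\rangle-2\operatorname{Tr}(\bs Q)\bs I_3\preceq-4\cos\theta\,\bs I_3,
\end{equation*}
with equality along the rotation axis.

Take $2\lambda=\mu=\alpha=1$. The output condition of Remark 2 holds with equality. By a Schur complement, \eqref{eqn: R1} is equivalent to $\langle\cA\rangle+2\bs I_3\preceq\bs 0$, that is, to $\theta\le\pi/3$. Proposition \ref{prop: gain} therefore does not apply, but Corollary \ref{cor: tube} does, with $r=(\pi/3)^2$. For every nominal motion, if $\theta(0)<\pi/3$ and $\overline w<\pi/3$, then
\begin{equation*}
\theta(t)^2\le e^{-t}\theta(0)^2+(1-e^{-t})\overline w^2,\qquad 0\le t\le T.
\end{equation*}

\section{Conclusion}

The $\mathcal L_\infty$ gain bound of \cite{Lo2026} follows from one estimate on the tangent vectors of a single propagated path. Applied to the state, the estimate rules out finite escape. Applied to the output, it gives the gain. The group structure is not used beyond providing a frame, and the LMIs are needed only in a tube whose size is set by the initial error and the disturbance deviation. The existence of a metric and a controller satisfying the LMIs is a separate question, which is not addressed here.

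\end{document}
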